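# Lipschitz Retractions and the Number of Criteria in Strongly Monotone Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study vector equilibrium problems in a Hilbert space whose $m\ge 3$ criteria are governed by strongly monotone Lipschitz operators with condition number at most $\kappa$. When constraints are absent or inactive, the weakly efficient solution set is shown to be a Lipschitz retract of the space, with constant $160\kappa^2\sqrt{\ln m}$ in every dimension. Conversely, for every $\kappa>1$, every $\gamma<\frac12-\frac{\sqrt\kappa}{\kappa+1}$ and all large $m$, there is such a problem for which every retraction has Lipschitz constant at least $(\ln m)^\gamma$. Hence the worst-case constant is unbounded in $m$ for each $\kappa>1$, and $1/2$ is the smallest exponent valid for all $\kappa$. With infinitely many criteria, we obtain a problem that satisfies Li and Wang's hypotheses for arcwise connectedness and whose solution set is not a Lipschitz retract.

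**Keywords:** vector equilibrium problem; solution set; Lipschitz retraction; strong monotonicity; natural quasi cone-convexity

**MSC:** 49J40; 47J20; 54C15; 46B85

## 1. Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $X$. Let $C$ be a closed convex pointed cone with nonempty interior in a normed space $Y$, and let $F:K\times K\to Y$. The vector equilibrium problem asks for a point $\bar x\in K$ with
$$F(\bar x,y)\notin-\operatorname{int}C,\qquad\forall y\in K.$$
Such points are called weakly efficient solutions, and they form a set $W(K,F)$. Vector optimization problems and vector variational inequalities are special cases. When $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, the components of $F$ are called criteria.

Much of the work on $W(K,F)$ is motivated by the wish to move between solutions without leaving the solution set. Lee et al. [1] proved path connectedness for strongly monotone Lipschitz vector variational inequalities. Gong [2] and Han and Huang [3] obtained connectedness theorems for equilibrium problems by scalarization, and Hieu [4,5] treated unbounded constraint sets. Hamada et al. [6] described the topology of Pareto sets of strongly convex problems. Li and Wang [7] proved arcwise connectedness when $F$ is strictly natural quasi cone-concave in $x$ and natural quasi cone-convex in $y$. For unconstrained strongly monotone Lipschitz problems, the solution set is the fixed point set of a convex-valued contraction, so a theorem of Ricceri [8] gives a continuous retraction onto it.

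These results do not control the cost of interpolating a family of solutions by solutions. That cost is measured by the best Lipschitz constant of a retraction onto $W(K,F)$ (Remark 2). General selection theory does not bound it, because Michael's theorem has no Lipschitz counterpart in infinite dimensions [9]. We know of no published bound for vector equilibrium problems.

Let $\Lambda(m,\kappa)$ be the worst value of this constant over unconstrained problems with $m$ strongly monotone Lipschitz criteria and condition number at most $\kappa$. We prove that, for fixed $\kappa>1$ and $m\to\infty$,
$$(\ln m)^{\frac12-\frac{\sqrt\kappa}{\kappa+1}-o(1)}\ \le\ \Lambda(m,\kappa)\ \le\ 160\,\kappa^2\sqrt{\ln m}.$$
The number $\frac12-\frac{\sqrt\kappa}{\kappa+1}$ is positive for every $\kappa>1$ and tends to $1/2$ as $\kappa\to\infty$. The examples for the lower bound can be chosen to satisfy the hypotheses of [7]. With active constraints there is no bound in terms of $m$ and $\kappa$ for $W(K,F)$ itself (Example 2). In that case we obtain one for a set that records the solutions together with their constraint forces.

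Several tools come from metric geometry. The upper bound uses a convex envelope, in the spirit of the explicit Kirszbraun formula in [10]. It also uses the uniform convexity of $\ell_p$, with the same dependence on $p$ as in Ball's extension theorem [11]. The lower bound uses homology covers of graphs of large girth, as in Arzhantseva, Guentner and Špakula [12] and Ostrovskii [13]. The kernel $t^{d}$ on a tree and its associated orthogonal system go back to Haagerup [14] and Pytlik and Szwarc [15]. The main new ingredient is a family of contractions whose convex combinations have fixed points that detect where the weights branch in the tree.

## 2. Preliminaries

Except in Definition 1 and Theorem 3, we take $Y=\mathbb R^m$ and $C=\mathbb R^m_+$. The unit simplex of $\mathbb R^m$ is $\Delta_m$, and $\Pi_K$ is the metric projection onto $K$. The efficient solution set $E(K,F)$ is defined like $W(K,F)$, with $C\setminus\{0\}$ in place of $\operatorname{int}C$.

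**Definition 1.** A mapping $M:K\to Y$ is *natural quasi $C$-convex* if, whenever $x$ lies strictly between two distinct points $x_1,x_2\in K$, there is $s\in[0,1]$ with
$$M(x)\in sM(x_1)+(1-s)M(x_2)-C.$$
It is *strictly natural quasi $C$-concave* if this holds with $+\operatorname{int}C$ in place of $-C$.

We say that $(K,F)$ satisfies **(H)** if $K$ is compact and convex, $F$ is continuous, and for all $x,y\in K$:

- $F(x,x)\in C$, and $F(x,K)+C$ is convex;
- $F(\cdot,y)$ is strictly natural quasi $C$-concave;
- $F(x,\cdot)$ is natural quasi $C$-convex.

These are the hypotheses of [7, Theorem 1] for single-valued $F$.

**Definition 2.** Let $\kappa\ge1$. A mapping $F:X\times X\to\mathbb R^m$ is *$\kappa$-regular* if there are constants $0<\alpha\le L\le\kappa\alpha$ and $L$-Lipschitz operators $T_1,\dots,T_m:X\to X$ such that, for all $i,x,y$,
$$\langle T_ix-T_iy,x-y\rangle\ge\alpha\|x-y\|^2,$$
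$$\langle T_ix,y-x\rangle\le F_i(x,y)\le\langle T_iy,y-x\rangle.\tag{1}$$
For $\mu\in\mathbb R^m$ we write $T_\mu=\sum_i\mu_iT_i$.

**Remark 1.** The two sides of (1) give the Stampacchia and Minty vector variational inequalities. The definition also covers bifunctions with Lipschitz derivative that vanish on the diagonal, are strongly concave in $x$ and are convex in $y$. For these one takes $T_ix=\nabla_yF_i(x,x)$.

We use three known results.

**Lemma 1** (Kirszbraun's theorem [16, Chapter 1])**.** *A Lipschitz map from a subset of a Hilbert space into a closed convex subset of a Hilbert space extends to the whole space, with the same constant and with values in the same convex set.*

**Lemma 2** ([17])**.** *For $1<p\le2$ and $\lambda,\lambda'\in\ell_p$,*
$$\frac{\|\lambda\|_p^2+\|\lambda'\|_p^2}{2}-\Big\|\frac{\lambda+\lambda'}2\Big\|_p^2\ge\frac{p-1}4\|\lambda-\lambda'\|_p^2 .$$

**Lemma 3** ([18])**.** *For integers $D,g\ge3$ there is a connected $D$-regular graph with at most $4D^g$ vertices and no cycle of length less than $g$.*

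Let $F$ be $\kappa$-regular and $\lambda\in\Delta_m$. Since $T_\lambda$ is strongly monotone and Lipschitz, there is a unique $x=q_K(\lambda)\in K$ with $\langle T_\lambda x,y-x\rangle\ge0$ for all $y\in K$. The point $q(\lambda):=q_X(\lambda)$ is the zero of $T_\lambda$, so
$$\alpha\|x-q(\lambda)\|\le\|T_\lambda x\|\le L\|x-q(\lambda)\|,\qquad x\in X.\tag{2}$$
In particular $q$ is continuous. The following scalarization is standard (compare [1]).

**Lemma 4.** *If $F$ is $\kappa$-regular, then $W(K,F)=q_K(\Delta_m)$. Consequently $W(X,F)$ is compact, and $W(K,F)=W(X,F)$ whenever $K\supseteq W(X,F)$.*

**Proof.** If $x=q_K(\lambda)$, then $\sum_i\lambda_iF_i(x,y)\ge0$ for $y\in K$ by (1), so $x\in W(K,F)$.

Conversely, let $x\in W(K,F)$ and $y\in K$. Apply the right-hand inequality of (1) at $x+t(y-x)$ and let $t\downarrow0$. This gives $\max_i\langle T_ix,y-x\rangle\ge0$. Hence the convex set $\{(\langle T_ix,y-x\rangle)_i:y\in K\}$ misses $-\operatorname{int}C$. Separation gives $\lambda\in\Delta_m$ with $x=q_K(\lambda)$. ∎

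When $K\supseteq W(X,F)$, we say that the constraints are *inactive*. The next lemma places every family of operators as above in the setting of [7]. Representing monotone operators by saddle functions is an idea of Krauss [19].

**Lemma 5.** *Let $T_1,\dots,T_m$ be $\alpha$-strongly monotone and $L$-Lipschitz. There is a continuous $F$ satisfying (1) whose components are $\alpha$-strongly concave in $x$, convex in $y$, and satisfy*
$$F_i(x,y)\ge\langle T_ix,y-x\rangle+\tfrac\alpha2\|y-x\|^2.\tag{3}$$
*For every nonempty compact convex $K$, the pair $(K,F)$ satisfies (H), and $E(K,F)=W(K,F)$.*

**Proof.** The operator $\hat T_i=T_i-\alpha I$ is monotone. Put
$$F_i(x,y)=\tfrac\alpha2(\|y\|^2-\|x\|^2)+\sup\sum_lp_l\langle\hat T_iz_l,y-z_l\rangle,$$
where the supremum runs over all finite convex combinations $\sum_lp_lz_l=x$. The supremum is concave in $x$ and convex in $y$. It is at least $\langle\hat T_ix,y-x\rangle$, and by monotonicity it is at most $\langle\hat T_iy,y-x\rangle$. This proves (1) and (3).

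A concave–convex function that is bounded on bounded sets is Lipschitz on bounded sets. So $F$ is continuous, and (H) follows. Finally, if $x=q_K(\lambda)$ and $y\in K\setminus\{x\}$, then $\sum_i\lambda_iF_i(x,y)>0$ by (3). Hence $x\in E(K,F)$. ∎

**Definition 3.** For a $\kappa$-regular $F$, take the infimum of the Lipschitz constants of retractions $X\to W(X,F)$. Let $\Lambda(m,\kappa)$ be the supremum of these infima over all Hilbert spaces $X$ and all $\kappa$-regular $F$ with $m$ criteria.

**Remark 2.** Write $W=W(X,F)$. By Lemma 1, an $M$-Lipschitz retraction onto $W$ exists if and only if every $1$-Lipschitz map from a subset of a Hilbert space into $W$ has an $M$-Lipschitz extension to that space with values in $W$. Composition with $\Pi_K$ shows that the best constant is unchanged if the domain $X$ is replaced by a closed convex $K\supseteq W$. Since criteria may be repeated, $\Lambda(m,\kappa)$ is nondecreasing in $m$.

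## 3. Lipschitz Retractions

For the upper bound we need a stable choice of scalarization weights.

**Lemma 6.** *Let $F$ be $\kappa$-regular with $L=1$ and $m\ge3$, and put $D(x)=\operatorname{dist}(x,W(X,F))$. There is a map $\lambda:X\to\Delta_m$ with the following properties.*

*(i) $\|T_{\lambda(x)}x\|\le2D(x)$ for all $x$.*

*(ii) If $D(x')\le D(x)$ and $\|x-x'\|\le D(x)$, then $\mu=\lambda(x')-\lambda(x)$ satisfies*
$$\big(\|T_\mu x\|^2+D(x)^2\|\mu\|_1^2\big)^{1/2}\le25e\sqrt{\ln m}\,\|x-x'\|.$$

**Proof.** Put $p=1+1/\ln m$ and $\theta=1/(e\sqrt{\ln m})$. By Hölder's inequality, $(p-1)\|\mu\|_p^2\ge\theta^2\|\mu\|_1^2$ on $\mathbb R^m$.

Let $\Sigma\subset X\times\mathbb R\times\Delta_m$ be the closed convex hull of the points $(q(\lambda),\|q(\lambda)\|^2,\lambda)$, $\lambda\in\Delta_m$. It is compact. For $\zeta=(z,s,\lambda)\in\Sigma$ and $x\in X$,
$$\|T_\lambda x\|^2\le s-2\langle z,x\rangle+\|x\|^2.\tag{4}$$
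Indeed, (4) holds at the generating points by (2), its left side is convex in $\zeta$, and its right side is affine. Define
$$J_x(\zeta)=\big(s-2\langle z,x\rangle+\|x\|^2\big)+\|z-x\|^2+D(x)^2\|\lambda\|_p^2+\theta^2\|T_\lambda x\|^2.$$
For each $x$ choose a minimizer of $J_x$ on $\Sigma$, and let $\lambda(x)$ be its last component. A generating point with $\|q(\lambda)-x\|=D(x)$ shows that $\min J_x\le4D(x)^2$. Together with (4), this gives (i).

For (ii), let $\zeta=(z,s,\lambda)$ and $\zeta'=(z',s',\lambda')$ be the minimizers chosen for $x$ and $x'$. Write $D=D(x)$ and $\ell=\|x-x'\|$, and put
$$A_1=\|z'-z\|,\quad A_2=D\big|\|\lambda'\|_p-\|\lambda\|_p\big|,\quad A_3=\theta\|T_\mu x\|,\quad A_4=\theta D\|\mu\|_1 .$$
By the triangle inequality, the left side in Lemma 2 is also at least $\frac14(\|\lambda'\|_p-\|\lambda\|_p)^2$. Averaging the two lower bounds gives
$$\tfrac12\big(J_x(\zeta)+J_x(\zeta')\big)-J_x\big(\tfrac{\zeta+\zeta'}2\big)\ge\tfrac18\sum_lA_l^2 .$$
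The minimality of $\zeta$ and $\zeta'$ now yields
$$\tfrac14\sum_lA_l^2\le\big[J_x(\zeta')-J_x(\zeta)\big]-\big[J_{x'}(\zeta')-J_{x'}(\zeta)\big].$$

On the right, the first two terms of $J$ contribute $-4\langle z'-z,x-x'\rangle\le4\ell A_1$. The third contributes
$$(D^2-D(x')^2)(\|\lambda'\|_p^2-\|\lambda\|_p^2)\le4\ell A_2.$$
Put $T_+=T_\lambda+T_{\lambda'}$. By (i) and $\ell\le D$, we have $\|T_+x'\|\le5D$. So the fourth term contributes
$$\theta^2\big(\langle T_+x-T_+x',T_\mu x\rangle+\langle T_+x',T_\mu x-T_\mu x'\rangle\big)\le\theta\ell(2A_3+5A_4)\le\ell(A_3+2A_4).$$
The Cauchy–Schwarz inequality gives $(\sum_lA_l^2)^{1/2}\le4\sqrt{37}\,\ell\le25\ell$, and (ii) follows. ∎

The next three lemmas prepare the lower bound. Fix $0<\tau<\beta<1$ and an integer $N\ge1$, and put
$$k_0=\sqrt{1-\tau^2},\qquad a=(1-k_0)/4.$$
Let $R$ be an integer that is large in terms of these parameters.

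*The graph.* Take the graph $(V,\mathcal E)$ of Lemma 3 with $D=R^5$ and $g=40R$, and fix $v_0\in V$. Identify sets of edges with their indicator vectors in the Euclidean space $\mathbb R^{\mathcal E}$. Then
$$d(c,c'):=\|c-c'\|^2$$
is the size of the symmetric difference $c\triangle c'$.

For $v\in V$, let $\Gamma_v$ consist of the edge sets whose vertices of odd degree are exactly $v_0$ and $v$ (none if $v=v_0$). Let $\Gamma=\bigcup_v\Gamma_v$, and call $c,c'\in\Gamma$ neighbors if $d(c,c')=1$. The neighbors of $c\in\Gamma_v$ arise by adding or removing one edge at $v$, so $\Gamma$ is $R^5$-regular. Write $B(o,n)=\{c\in\Gamma:d(o,c)\le n\}$.

Suppose $c\in\Gamma_v$, $c'\in\Gamma_{v'}$ and $d(c,c')<40R$. Then $c\triangle c'$ contains no cycle, and the parities of its degrees force it to be a path from $v$ to $v'$ (empty if $v=v'$). Conversely, each path starting at $v$ gives a point of $\Gamma$ in this way. Therefore:

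**(G1)** Distinct points $c,c'\in\Gamma_v$ satisfy $d(c,c')\ge40R$.

**(G2)** For $o\in\Gamma$ and $n\le18R$, the ball $B(o,n)$ is a tree with path metric $d$. The geodesic between two of its points does not depend on $o$.

*The embedding.* For $0<t<1$ and $c\in\Gamma$, let $\chi(c)\in(\mathbb R^2)^{\otimes\mathcal E}$ be the tensor product whose factor is $(t,\sqrt{1-t^2})$ for edges in $c$ and $(1,0)$ for the other edges. Then $\langle\chi(c),\chi(c')\rangle=t^{d(c,c')}$. For neighbors $b',b$, put $h(b',b)=\chi(b)-t\chi(b')$. We have
$$\langle h(b',b),\chi(c)\rangle=\begin{cases}0,&\text{if $c$ is closer to }b',\\(1-t^2)\,t^{d(b,c)},&\text{if $c$ is closer to }b.\end{cases}\tag{5}$$
Thus $\|h(b',b)\|^2=1-t^2$. If the edges of a tree as in (G2) are directed away from a root, then by (5) their vectors $h$ are orthogonal to each other and to $\chi(\text{root})$.

Let $c=c_0,c_1,\dots,c_n=j$ be a geodesic with $n\le18R$. Define
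$$\xi_j(c)=\sum_{l=1}^nt^{l-1}h(c_{l-1},c_l),\qquad\text{so that}\quad\|\xi_j(c)\|^2=1-t^{2n}.$$

Now let $t=e^{-u}$ vary. Put $I_\beta=\int_0^\infty e^{-s}s^{-\beta}\,ds$, and choose $s_0\in(0,1]$ with
$$\int_{s_0}^\infty e^{-s}s^{-\beta}\,ds\ge\frac\tau\beta I_\beta.\tag{6}$$
Let $\omega$ be the measure $u^{-1-\beta}\,du$ on $[s_0/(36R),\infty)$. Its total mass $\rho^2$ is at least $1$ and is a constant multiple of $R^\beta$.

Let $\mathcal H=L^2(\omega;(\mathbb R^2)^{\otimes\mathcal E})$. Denote by $\phi(c),\Xi_j(c)\in\mathcal H$ the functions $u\mapsto\chi(c)$ and $u\mapsto\xi_j(c)$. Their norms are at most $\rho$. Let $H$ be the finite-dimensional subspace spanned by all of them.

**Lemma 7.** *For each $j\in\Gamma$ there is a $k_0$-Lipschitz map $S_j:H\to H$, with values of norm at most $2\rho$, such that*
$$S_j(\phi(c))=\phi(c)+\tau\,\Xi_j(c),\qquad c\in B(j,18R).$$

**Proof.** Let $c,c'\in B(j,18R)$ be distinct, and let $n=d(c,c')\le36R$. Let $o$ be the vertex where their geodesics to $j$ merge. Put $p=d(c,o)$ and $p'=d(c',o)$, so that $p+p'=n$.

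Fix $t$. By (5), $\langle\xi_j(c),\chi(c)\rangle=0$ and $\langle\xi_j(c),\chi(c')\rangle=p(1-t^2)t^{n-1}$. Together with the symmetric identities, this gives
$$\langle\xi_j(c)-\xi_j(c'),\chi(c)-\chi(c')\rangle=-n(1-t^2)t^{n-1}\le-2nu\,e^{-nu}.\tag{7}$$

Next, $\xi_j(c)=\xi_o(c)+t^p\xi_j(o)$, and likewise for $c'$. By (5), $\xi_j(o)$ is orthogonal to $\xi_o(c)$ and $\xi_o(c')$. Also by (5), the vectors $h$ of two distinct edges directed towards each other have positive inner product, so $\langle\xi_o(c),\xi_o(c')\rangle\ge0$. Hence
$$\|\xi_j(c)-\xi_j(c')\|^2\le(1-t^{2p})+(1-t^{2p'})+(t^p-t^{p'})^2=2-2t^n=\|\chi(c)-\chi(c')\|^2.\tag{8}$$

Write $\Delta\phi=\phi(c)-\phi(c')$ and $\Delta\Xi=\Xi_j(c)-\Xi_j(c')$. Integration by parts gives
$$\|\Delta\phi\|^2\le2\int_0^\infty(1-e^{-nu})u^{-1-\beta}\,du=\frac2\beta I_\beta n^\beta.$$
By (7), (6) and $n\le36R$,
$$-\langle\Delta\Xi,\Delta\phi\rangle\ge2n^\beta\int_{s_0}^\infty e^{-s}s^{-\beta}\,ds\ge\tau\|\Delta\phi\|^2.$$
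By (8), $\|\Delta\Xi\|\le\|\Delta\phi\|$. Therefore $\|\Delta\phi+\tau\Delta\Xi\|^2\le(1-\tau^2)\|\Delta\phi\|^2$, and Lemma 1 provides $S_j$. ∎

For a probability measure $\nu$ on $\Gamma$, let $y_\nu$ be the fixed point of the contraction $\sum_j\nu(j)S_j$. Then $\|y_\nu\|\le2\rho$. Put $\delta=(a/\rho)^2\le1/16$.

Suppose $\nu$ is supported in the tree $B(o,9R)$. A *branch* at a vertex is a component of the tree with that vertex removed. The *core* $Z(\nu)$ is the set of vertices at which every branch has mass at most $1-\delta$. The core lies in the subtree spanned by the support of $\nu$ and is determined by $\nu$ and that subtree. In particular, it does not depend on $o$.

**Lemma 8.** *For each $o\in\Gamma$ there are orthogonal projections $P_b$ of $\mathcal H$, indexed by $b\in B(o,9R)$ and with mutually orthogonal ranges, such that every probability measure $\nu$ on $B(o,9R)$ satisfies*
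$$|Z(\nu)|\le\frac{9R+1}\delta,\qquad\sum_{b\in Z(\nu)}\|P_by_\nu\|^2\ge a^2.$$

**Proof.** Root the tree at $o$. For each $u$, let $P_o$ project onto the line spanned by $\chi(o)$. For $b\ne o$ with parent $b'$, let $P_b$ project onto the line spanned by $h(b',b)$. The ranges are mutually orthogonal by (5).

Let $\nu[b]$ be the mass of $b$ together with its descendants. The vertices with $\nu[b]>1-\delta$ form a path starting at $o$. Let $c$ be its last vertex. Then $Z(\nu)$ consists of $c$ and those descendants $b$ of $c$ with $\nu[b]\ge\delta$. Each level contains at most $1/\delta$ of these, which proves the first inequality.

Let $P=\sum_{b\in Z(\nu)\setminus\{c\}}P_b$. By (5), $P\phi(c)=0$. For $b\neq c$, let $b^*$ be the neighbor of $b$ in the direction of $c$. Let $\nu_b$ be the mass of those $j$ whose geodesic from $c$ passes through $b$. The function $\Xi=\sum_j\nu(j)\Xi_j(c)$ has values
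$$\sum_{b\ne c}\nu_b\,t^{d(c,b)-1}h(b^*,b).$$
The terms with $\nu_b\ge\delta$ are those with $b\in Z(\nu)\setminus\{c\}$, and they lie in the range of $P$. The remaining terms are mutually orthogonal, and on each sphere about $c$ their coefficients satisfy $\sum\nu_b^2\le\delta$. For each $u$, their sum therefore has squared norm at most $\delta(1-t^2)\sum_{l\ge0}t^{2l}=\delta$. Hence
$$\|(I-P)\Xi\|\le\sqrt\delta\,\rho=a.$$

Put $w=y_\nu-\phi(c)$. Every $j$ in the support of $\nu$ has $d(c,j)\le18R$, so Lemma 7 gives $\|w-\tau\Xi\|\le k_0\|w\|$. Thus $\|(I-P)w\|\le k_0\|w\|+a$, and
$$\|Py_\nu\|=\|Pw\|\ge(1-k_0)\|w\|-a=4a\|w\|-a.$$
This proves the second inequality if $\|w\|\ge1/2$. Otherwise, we use
$$\|P_c\phi(c)\|^2\ge\int_1^\infty(1-e^{-2u})u^{-1-\beta}\,du\ge1-e^{-2}>0.81,$$
which gives $\|P_cy_\nu\|\ge0.9-0.5>a$. ∎

**Lemma 9.** *Let $R$ be large, and let $U\subseteq\Gamma$ satisfy $|U|\ge|\Gamma|/N$. For each $i\in U$, let $z_i\in\mathbb R^{\mathcal E}$ satisfy $\|z_i-i\|\le R$, and let $\nu_i$ be a probability measure on $\{j\in\Gamma:\|j-z_i\|\le\sqrt R\}$. Then there are $i,i'\in U$ with $d(i,i')\le2$ such that*
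$$\|z_i-z_{i'}\|>\sqrt R\qquad\text{or}\qquad\|y_{\nu_i}-y_{\nu_{i'}}\|>a/2.$$

**Proof.** The support of $\nu_i$ has $d$-diameter at most $4R$, so $Z_i=Z(\nu_i)$ is defined. By Lemma 8, $|Z_i|=O(R^{1+\beta})$, so $|Z_i|\le R^2$. Each $b\in Z_i$ lies on a geodesic between points of the support. Hence $\|b-i\|\le3\sqrt R+R\le2R$, that is, $d(i,b)\le4R^2$.

Call a neighbor $x$ of $i$ *outer* if $d(x,b)>d(i,b)$ for every $b\in Z_i$. Passing to a neighbor changes one coordinate. So at most $d(i,b)$ neighbors of $i$ are closer than $i$ to a given $b$, and all the others are farther. Each $i\in U$ therefore has at least $R^5-4R^4$ outer neighbors. By counting, some $x\in\Gamma$ is an outer neighbor of every member of a set $U_0\subseteq U$ with
$$|U_0|\ge(R^5-4R^4)/N.\tag{9}$$
If $i\in U_0$ and $b\in Z_i$, then $d(x,b)\le4R^2+1$, and $i$ is a neighbor of $x$ that is closer to $b$. Hence each $b$ belongs to $Z_i$ for at most $4R^2+1$ indices $i\in U_0$.

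Suppose that the conclusion fails. Fix $i_0\in U_0$ and a point $o$ in the support of $\nu_{i_0}$, and put $y=y_{\nu_{i_0}}$. For $i\in U_0$ we have $d(i,i_0)\le2$. The support of $\nu_i$ is then within Euclidean distance $3\sqrt R$ of $o$, so it lies in $B(o,9R)$. Moreover $\|y-y_{\nu_i}\|\le a/2$, so Lemma 8 gives $\sum_{b\in Z_i}\|P_by\|^2\ge a^2/4$. Summing over $i\in U_0$, we get
$$\frac{a^2}4|U_0|\le(4R^2+1)\|y\|^2\le4(4R^2+1)\rho^2=O(R^3).$$
This contradicts (9). ∎

We can now prove the main results.

**Theorem 1.** *Let $F$ be $\kappa$-regular with $m\ge3$ criteria.*

*(i) There is a retraction $r:X\to W(X,F)$ with Lipschitz constant at most $160\kappa^2\sqrt{\ln m}$ such that $\|r(x)-x\|\le2\kappa\operatorname{dist}(x,W(X,F))$ for all $x$. If the constraints are inactive, $r$ retracts $K$ onto $W(K,F)$.*

*(ii) For every nonempty closed convex $K$, the set*
$$\widetilde W=\{q_K(\lambda)-\alpha L^{-2}T_\lambda q_K(\lambda):\lambda\in\Delta_m\}$$
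*is a retract of $X$ with Lipschitz constant at most $2560\kappa^4\sqrt{\ln m}$, and $\Pi_K(\widetilde W)=W(K,F)$.*

**Proof.** (i) After dividing $F$ by $L$, we may assume that $L=1$ and $\alpha\ge1/\kappa$. In the notation of Lemma 6, put $r(x)=q(\lambda(x))$. By (2), $\|r(x)-x\|\le2\kappa D(x)$. In particular, $r$ fixes $W(X,F)$.

Let $D(x')\le D(x)$. If $\|x-x'\|>D(x)$, then $\|r(x)-r(x')\|\le(1+4\kappa)\|x-x'\|$. Otherwise, (2) and $T_{\lambda(x)}r(x)=0$ give
$$\|r(x)-r(x')\|\le\kappa\|T_\mu r(x)\|\le\kappa\big(\|T_\mu x\|+2\kappa D(x)\|\mu\|_1\big).$$
By Lemma 6(ii), this is at most $25e\sqrt5\,\kappa^2\sqrt{\ln m}\,\|x-x'\|$, and $25e\sqrt5<160$.

(ii) The maps $(I-\alpha L^{-2}T_i)\Pi_K$ are Lipschitz with constant $k=\sqrt{1-\kappa^{-2}}$. Hence the operators
$$\widetilde T_i=I-(I-\alpha L^{-2}T_i)\Pi_K$$
are $(1-k)$-strongly monotone and $(1+k)$-Lipschitz, and $(1+k)/(1-k)\le4\kappa^2$. By the variational characterization of $\Pi_K$, the zero of $\widetilde T_\lambda$ is $q_K(\lambda)-\alpha L^{-2}T_\lambda q_K(\lambda)$, and its projection is $q_K(\lambda)$. Now apply (i) to these operators. ∎

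**Theorem 2.** *Let $\kappa>1$ and $\gamma<\frac12-\frac{\sqrt\kappa}{\kappa+1}$. For every sufficiently large $m$, there are a finite-dimensional Hilbert space $X$ and a $\kappa$-regular $F$ with $m$ criteria such that every retraction $X\to W(X,F)$ has Lipschitz constant at least $(\ln m)^\gamma$. Moreover, $F$ can be chosen so that (H) holds and $E(K,F)=W(K,F)$ for every nonempty compact convex $K$.*

**Proof.** We may assume $\gamma>0$. Put $k=(\kappa-1)/(\kappa+1)$, so that $\sqrt{1-k^2}=2\sqrt\kappa/(\kappa+1)$. Choose $\sqrt{1-k^2}<\tau<\beta<1$ and $N$ with
$$\gamma':=\frac{1-\beta}2-\frac3N>\gamma.$$
Then $k_0<k$, and we fix $\varepsilon\in(0,1/2)$ with $k_0/(1-\varepsilon)<k$. Let $R$ be large, and put $A=R^{1/N}$.

We use $N$ copies of the preceding construction at increasing scales. In each copy, a variable $\eta_n$ measures how far the scalarization weights are from being localized. If they are not localized, the next copy is switched on.

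*Step 1: the criteria.* Let $X=(\mathbb R^{\mathcal E}\times\mathbb R\times H)^N$, with points $x=(z_n,\eta_n,y_n)_{n=1}^N$ and norm
$$\|x\|^2=\sum_{n=1}^NA^{2n}\Big(A^6\frac{\|z_n\|^2}R+A^4\eta_n^2+\frac{\|y_n\|^2}{\rho^2}\Big).$$
Set $\eta_0=\varepsilon$, and put
$$\sigma(\eta)=\min\{\max\{\eta,0\},\varepsilon\},\qquad\psi_j(z)=\max\{0,\,1-\|z-j\|/\sqrt R\}.$$
By (G1), for each $v$ the functions $\psi_j$ with $j\in\Gamma_v$ have disjoint supports.

Fix a simplex in $\mathbb R^{\mathcal E}$ containing $\Gamma$. There is one criterion for each tuple $\iota=(p_n,v_n)_{n=1}^N$, where $p_n$ is a vertex of the simplex and $v_n\in V$. Let $\Phi_\iota:X\to X$ have $n$th block
$$\Big(p_n,\ \ 1-\sum_{j\in\Gamma_{v_n}}\psi_j(z_n),\ \ \frac{\sigma(\eta_{n-1})}{\varepsilon\,(1-\sigma(\eta_n))}\sum_{j\in\Gamma_{v_n}}\psi_j(z_n)S_j(y_n)\Big).$$

The second entry is $1$-Lipschitz in $z_n/\sqrt R$. The third entry, divided by $\rho$, is Lipschitz in $y_n/\rho$ with constant $k_0/(1-\varepsilon)$. It is Lipschitz in $z_n/\sqrt R$, $\eta_n$ and $\eta_{n-1}$ with constants $4$, $8$ and $4/\varepsilon$. Except for $y_n$, each of these variables has a weight in the norm at least $A$ times that of the entry it affects. So, for large $R$, the Lipschitz constant of $\Phi_\iota$ is at most
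$$\frac{k_0}{1-\varepsilon}+\frac{13+4/\varepsilon}A\le k.$$

The operators $T_\iota=I-\Phi_\iota$ are therefore $(1-k)$-strongly monotone and $(1+k)$-Lipschitz. Let $F$ be given by Lemma 5. It is $\kappa$-regular, and by Lemma 4,
$$W:=W(X,F)=\{x:x\in\operatorname{co}\{\Phi_\iota(x)\}_\iota\}.$$

*Step 2: test points.* For $\mathbf i=(i_1,\dots,i_N)\in\Gamma^N$, let $x(\mathbf i)$ have blocks $(i_n,0,0)$. Replacing its entry $y_1$ by the fixed point of $S_{i_1}$ gives a point of $W$. To see this, take $v_n$ with $i_n\in\Gamma_{v_n}$, and average over the $p_n$ so that their mean is $i_n$. Hence $\operatorname{dist}(x(\mathbf i),W)\le2A$.

Suppose that $r:X\to W$ is an $M$-Lipschitz retraction, where
$$M=\frac{a\sqrt R}{3\rho A^3}\le\frac{\sqrt R}{12}.$$
Then $\|r(x(\mathbf i))-x(\mathbf i)\|\le2A(M+1)\le A\sqrt R$. The blocks $(z_n,\eta_n,y_n)$ of $r(x(\mathbf i))$ thus satisfy
$$\|z_n-i_n\|\le R\quad\text{for all }n,\qquad\eta_N\le R^{-1/2}\le\varepsilon.$$

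Let $n=n(\mathbf i)$ be the least index $n\ge1$ with $\eta_n\le\varepsilon$. Since $r(x(\mathbf i))\in W$, this point is a convex combination of its images under the maps $\Phi_\iota$. Let $\mu_v$ be the total weight of the criteria with $v_n=v$. Then
$$1-\eta_n=\sum_v\mu_v\sum_{j\in\Gamma_v}\psi_j(z_n).$$
In particular $\eta_n\ge0$, so $\sigma(\eta_n)=\eta_n$. Also $\sigma(\eta_{n-1})=\varepsilon$ by the choice of $n$. The formula
$$\nu(j)=\frac{\mu_v\psi_j(z_n)}{1-\eta_n},\qquad j\in\Gamma_v,$$
defines a probability measure supported within Euclidean distance $\sqrt R$ of $z_n$. The third entry of the $n$th block now reads $y_n=\sum_j\nu(j)S_j(y_n)$. Thus $y_n=y_\nu$.

*Step 3: the contradiction.* Some index $n$ equals $n(\mathbf i)$ for at least a fraction $1/N$ of all tuples. We can therefore fix the coordinates other than $i_n$ so that
$$U=\{i_n\in\Gamma:n(\mathbf i)=n\}$$
has at least $|\Gamma|/N$ elements.

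If two elements of $U$ are at $d$-distance at most $2$, their test points are at distance at most $A^{n+3}\sqrt{2/R}$. The corresponding entries $z_n$ then differ by at most $\sqrt2M\le\sqrt R$. The entries $y_n$ differ by at most $\rho A^3M\sqrt{2/R}=\sqrt2a/3<a/2$. This contradicts Lemma 9.

*Step 4: counting criteria.* Every retraction onto $W$ thus has Lipschitz constant greater than $M$, which is a constant multiple of $R^{\gamma'}$. The number of criteria is $((|\mathcal E|+1)|V|)^N$. By Lemma 3, its logarithm is at most $cR\ln R$, with $c$ independent of $R$.

Given a large $m$, take the largest $R$ with $cR\ln R\le\ln m$, and repeat criteria until there are $m$ of them. Then $R=(\ln m)^{1-o(1)}$. Since $\gamma'>\gamma$, we get $M\ge(\ln m)^\gamma$. ∎

**Theorem 3.** *There are a compact convex set $K\subset\ell_2$, a compact metric space $\Omega$ and a mapping $F:K\times K\to Y$ with the following properties. Here $Y$ is the space of continuous functions on $\Omega$, ordered by the cone of nonnegative functions. The pair $(K,F)$ satisfies (H), and the set $E(K,F)=W(K,F)$ is not a Lipschitz retract of $K$.*

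**Proof.** By Theorem 2, for each $n$ there are $m_n$ operators on a finite-dimensional space $X_n$, with $\alpha=1$ and $L=2$, whose solution set $W_n$ admits no $n$-Lipschitz retraction. Replacing each $T_i(x)$ by $sT_i(x/s)$ dilates $W_n$ by $s$ and preserves these properties. We may therefore assume that $W_n$ lies in the closed ball $K_n$ of radius $2^{-n}$ about $0$.

Let $F^n$ be given by Lemma 5. Each operator vanishes somewhere in $K_n$, so (1) gives $|F^n_i|\le8\cdot4^{-n}$ on $K_n\times K_n$. Put $K=\prod_nK_n\subset\bigoplus_nX_n$ and $\Omega=\prod_n\{1,\dots,m_n\}$, and define
$$F(x,y)(\iota)=\sum_nF^n_{\iota_n}(x_n,y_n),\qquad\iota\in\Omega.$$
The series converges uniformly, so $F$ is a continuous map into $Y$. For each $\iota$, the sum vanishes on the diagonal, is $1$-strongly concave in $x$ and is convex in $y$. Hence (H) holds.

We have $\max_\iota F(x,y)(\iota)=\sum_n\max_iF_i^n(x_n,y_n)$. If $x\in\prod_nW_n$ and $y\ne x$, this is positive by (3). If $x_n\notin W_n$ for some $n$, it is negative for some $y$ that differs from $x$ only in coordinate $n$. Thus $E(K,F)=W(K,F)=\prod_nW_n$.

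Suppose there were an $M$-Lipschitz retraction of $K$ onto this set. Fixing the coordinates other than the $n$th at solutions would give an $M$-Lipschitz retraction $K_n\to W_n$. By Remark 2, this is impossible for $n\ge M$. ∎

**Remark 3.** The growth in Theorem 2 cannot be detected by single arcs. Two solutions $q(\lambda)$ and $q(\lambda')$ belong to the solution set for the three operators $T_\lambda,T_{\lambda'},T_{\lambda'}$, which is contained in $W(X,F)$. By Theorem 1, they are joined in $W(X,F)$ by a path of length at most $170\kappa^2\|q(\lambda)-q(\lambda')\|$, whatever the value of $m$.

The last two examples explain the assumption $\kappa>1$ in Theorem 2 and the restriction to inactive constraints in Theorem 1(i).

**Example 1.** If $\kappa=1$, equality in the Cauchy–Schwarz inequality forces $T_ix=\alpha(x-b_i)$ for some points $b_i$. Then $W(X,F)=\operatorname{co}\{b_1,\dots,b_m\}$, and the metric projection is a $1$-Lipschitz retraction for every $m$.

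**Example 2.** Let $K=\{(s,t)\in\mathbb R^2:t\ge n|s|\}$, and let $T_\pm x=x-b_\pm$ with $b_\pm=(\pm(n+1/n),0)$. Here $m=2$ and $\kappa=1$. The solution set $\Pi_K([b_-,b_+])$ is the union of the two segments from the origin to $(\pm1/n,1)$. These endpoints are at distance $2/n$, while every path of solutions between them has length at least $2$. Every retraction $K\to W(K,F)$ therefore has Lipschitz constant at least $n$.

## 4. Conclusions

For $\kappa$-regular vector equilibrium problems with inactive constraints, the solution set is a Lipschitz retract with a constant that does not depend on the dimension. For each $\kappa>1$, the worst constant lies between two positive powers of $\ln m$ for large $m$. The exponent $1/2$ in the upper bound is the smallest one valid for all $\kappa$. With infinitely many criteria, the hypotheses that give arcwise connectedness in [7] do not give a Lipschitz retraction.

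We have not determined the exact exponent for a fixed $\kappa$, which our results place between $\frac12-\frac{\sqrt\kappa}{\kappa+1}$ and $\frac12$. The operators in Theorem 2 are not required to be gradients, so that theorem makes no assertion about the subclass of vector optimization problems.
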